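# A Square Law for Screening $\ell_1$-Regularized Ising Models under Low Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuang, Geng and Page showed that thresholding the empirical second moments at $\lambda$ gives the exact block structure of the $\ell_1$-regularized Ising maximum likelihood estimate. We study how much of this rule survives when each spin is flipped with a known probability $\varepsilon\in(0,1/2)$ and the likelihood accounts for the flips. For $\lambda<1-2\varepsilon$, no threshold above $\lambda^2/(1-2\varepsilon)^2$ can certify that the estimate has no edges. This value is exactly optimal when $\varepsilon$ is sufficiently small in terms of $\lambda$, so the best threshold jumps from $\lambda$ to $\lambda^2$ at zero noise. The square comes from the Johnson bound for list decoding. For fixed $\lambda$ and small $\varepsilon>0$, every threshold below $\lambda^2$ remains safe for blocks of size up to order $\log(1/\varepsilon)$, and this order is tight. In the same regime, deciding whether the estimate has an edge is NP-hard. Finally, if $\varepsilon\le1/4$ and $\lambda\le(64\log(1/\varepsilon))^{-6}$, even exactly uncorrelated data can force an edge.

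## 1 Introduction

A safe screening rule identifies zeros of a sparse estimator before the estimator is computed. For the graphical lasso, Witten et al. [2011] and Mazumder and Hastie [2012] found that thresholding the sample covariance yields the connected components of the solution. Kuang et al. [2017] proved the same for Ising models, where the likelihood itself is intractable. Vu [2018] derived both rules from convexity and sign symmetry.

Kuang et al. ask for rules covering more general undirected models, and point to work in which a Markov random field is seen only through noisy statistics [Liu et al., 2012]. The simplest such model flips each spin independently, as an error in a mutation call would. Goel et al. [2019] learn it efficiently under a width assumption, using a surrogate loss. Its likelihood is not concave, and to our knowledge no screening result was known for its global maximizers. This leaves a basic question: *is the screening rule stable under a small amount of noise?*

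We show that it is not, and we determine what replaces it at low noise (Table 1).

Table 1: The largest safe threshold for the second moments. Here $L=\log(1/\varepsilon)$, and $C$ depends on $\lambda$.

| Regime | Block size | Largest safe threshold | Reference |
|---|---|---|---|
| $\varepsilon=0$ | any | $\lambda$ | Kuang et al. [2017] |
| fixed $\lambda$, small $\varepsilon>0$ | $1$ | exactly $\lambda^2/(1-2\varepsilon)^2$ | Theorem 1 |
| fixed $\lambda$, $\varepsilon\to0$ | $o(L)$ | tends to $\lambda^2$ | Theorems 1, 3 |
| fixed $\lambda<1/2$, small $\varepsilon>0$ | $CL$ | none | Theorem 4 |
| $0<\varepsilon\le1/4$, $\lambda\le(64L)^{-6}$ | $1$ | none | Theorem 5 |

- **An exact threshold.** The obstruction is that the likelihood can disregard one column of the data and use its spin as a hidden unit. At low noise, we prove that no configuration of hidden units lowers the threshold further than a single one does.
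- **A computational barrier.** Without noise, testing for the empty graph means taking a maximum of second moments. For fixed $\lambda$ and any sufficiently small fixed $\varepsilon>0$, this test is NP-hard (Theorem 6). Earlier hardness results concern recovering parameters from moments [Bresler et al., 2014, Montanari, 2015].

The upper limit on the threshold in Theorem 1 applies at realistic noise levels. The matching safety guarantees need extremely small noise, and their role is to show that the limits are tight. The proofs are in the supplement.

## 2 Notation and Background

### 2.1 Noisy Ising Models

For $x\in\{-1,1\}^p$, let $H_\theta(x)=\sum_{i<j}\theta_{ij}x_ix_j$ and $\mathrm P_\theta(x)\propto e^{H_\theta(x)}$. Fix $\varepsilon\in(0,1/2)$ and put
$$\rho=1-2\varepsilon,\qquad L=\log(1/\varepsilon),\qquad K(x\mid y)=\prod_{i=1}^p\frac{1+\rho x_iy_i}{2}.$$
Flipping each spin with probability $\varepsilon$ produces the law $\mathrm P^\varepsilon_\theta(y)=\sum_x\mathrm P_\theta(x)K(x\mid y)$.

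A dataset is a list of $n$ vectors in $\{-1,1\}^p$, with columns $Y_1,\dots,Y_p$. We write $\mathbb E$ for the average over its samples, and set
$$S_{ij}=\mathbb E\,Y_iY_j,\qquad \delta=\max_{i\ne j}|S_{ij}|.$$
Any law with finite support and rational probabilities is the empirical law of a dataset, and we often specify datasets in this way.

### 2.2 The Estimator

For $\lambda\in(0,1)$, a *solution* is a global maximizer of
$$F(\theta)=\mathbb E\log\big(2^p\,\mathrm P^\varepsilon_\theta(Y)\big)-\lambda|\theta|,\qquad |\theta|=\sum_{i<j}|\theta_{ij}|.\tag{1}$$
Solutions exist, since $F(0)=0$ and $F(\theta)\le p\log2-\lambda|\theta|$. At $\varepsilon=0$, this is the estimator of Kuang et al.

### 2.3 Blockwise Solutions

A parameter is *blockwise* for a partition of the variables if $\theta_{ij}=0$ whenever $i$ and $j$ lie in different blocks. A node is *fully disconnected* if it has no nonzero parameter.

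**Definition 1.** A threshold $\tau\ge0$ is *$k$-safe* if the following holds for every dataset, in every dimension, and every partition into blocks of size at most $k$. If $|S_{ij}|\le\tau$ for all $i,j$ in different blocks, then every solution is blockwise.

Thus $\tau$ is 1-safe if $\delta\le\tau$ forces the solution to be zero. In each of our counterexamples, no solution at all is blockwise.

## 3 The Screening Threshold

### 3.1 Main Results

The gradient of the likelihood term at zero is $(\rho^2S_{ij})$. First-order conditions therefore suggest the threshold $\lambda/\rho^2$. The true threshold is much smaller.

**Theorem 1.** Let $\lambda\in(0,1)$ and $\varepsilon\in(0,1/2)$.

(a) If $\lambda<\rho$, then no $\tau>\lambda^2/\rho^2$ is 1-safe.

(b) If $L\ge432/(\lambda^3(1-\lambda))$, then $\lambda^2/\rho^2$ is 1-safe.

To explain the square, regard the columns as words of a binary code of length $n$. For a set $J$ of columns, define
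$$\mathcal E(J)=\max_{h\in[-1,1]^n}\ \sum_{j\in J}\big(\rho\,|\mathbb E\,hY_j|-\lambda\big)_+^2,$$
and write $\mathcal E$ when $J$ contains all columns. By convexity, the maximum is attained at a sign vector $h$. So $\mathcal E$ is a weighted count of the words that lie, up to sign, in one Hamming ball of radius $n(1-\lambda/\rho)/2$.

**Theorem 2.** (a) If $J$ is a set of fully disconnected nodes of a solution, then $\mathcal E(J)\le L+2$.

(b) If $0<\gamma\le\lambda-\delta$ and $L>72(1+2\mathcal E/\lambda^2)/\gamma$, then zero is the only solution.

For fixed $\lambda$, with $\delta$ bounded below $\lambda$ and $\varepsilon$ small, edges therefore appear when $\mathcal E$ reaches order $L$. The noiseless rule depends on the distances between codewords, whereas the noisy estimator depends on list decoding. The Johnson bound keeps $\mathcal E\le1$ whenever $\rho\sqrt\delta\le\lambda$, and this gives the square law.

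### 3.2 Regularization Parameters

Let $\lambda_{\max}$ be the smallest penalty at which zero is a solution. Without noise, $\lambda_{\max}=\delta$ [Kuang et al., 2017, Theorem 2]. Theorem 1 gives the following.

**Corollary 1.** Fix $t\in(0,1)$. For all sufficiently small $\varepsilon>0$, the supremum of $\lambda_{\max}$ over datasets with $\delta\le t$ is $(1-2\varepsilon)\sqrt t$.

### 3.3 Blocks and Fully Disconnected Nodes

The squared threshold extends to moderate blocks, however many blocks there are.

**Theorem 3.** If $0\le\tau<\lambda^2$ and $k\le(\lambda-\sqrt\tau)^3L/24$, then $\tau$ is $k$-safe.

Larger blocks can pay for a hidden unit of their own. That unit may be strongly correlated with an outside variable even when no observed member of the block is.

**Theorem 4.** Let $\lambda\in(0,1)$ and $\tau\ge0$ with $\tau>2\lambda-1$. There are $C,\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, some dataset on at most $CL$ variables has a column $Y_0$ with these properties:

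- $|S_{0j}|\le\tau$ for all $j\ne0$;
- node $0$ is not fully disconnected in any solution.

Since $2\lambda-1<\lambda^2$, the order $L$ in Theorem 3 is optimal for thresholds near $\lambda^2$. For $\lambda<1/2$ we may take $\tau=0$. Then no threshold rescues the test for fully disconnected nodes in Corollary 1 of Kuang et al.

### 3.4 Small Regularization Parameters

Theorem 1(b) requires $\varepsilon$ to be exponentially small in a power of $1/\lambda$. A requirement of this form is unavoidable.

**Theorem 5.** If $0<\varepsilon\le1/4$ and $0<\lambda\le(64L)^{-6}$, there is a dataset with $\delta=0$ for which zero is not a solution. In particular, no threshold is 1-safe.

Here many hidden units cooperate to generate a Hadamard code.

## 4 Hardness of Exact Screening

A rule could inspect more than second moments. At small fixed noise, an efficient rule still cannot be both necessary and sufficient, unless $\mathrm P=\mathrm{NP}$.

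**Theorem 6.** For every rational $\lambda\in(0,1)$, there is $\varepsilon_0>0$ such that the following holds for every fixed rational $\varepsilon\in(0,\varepsilon_0]$. Given a dataset as an explicit list of samples, it is NP-hard to distinguish the case where zero is not a solution from the case where zero is the only solution. This remains true when $\delta\le(\lambda+\lambda^2)/2$.

On these instances, zero is always a strict local maximum of (1), and the noiseless estimate is zero.

## 5 An Example

Let $g$ be a uniform sign. Given $g$, let $Y_1,\dots,Y_p$ be independent with mean $cg$. Then $\delta=c^2$. If $\rho c>\lambda$, taking $h=g$ in Theorem 2(a) shows that every solution has at most
$$\frac{L+2}{(\rho c-\lambda)^2}\tag{2}$$
fully disconnected nodes.

Take $\varepsilon=0.01$, $\lambda=0.3$ and $c=0.54$. Every second moment equals $0.2916<\lambda$, so the original rule discards all $p$ variables. By (2), every solution leaves at most 125 of them disconnected, however large $p$ is.

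## 6 Generalization

The counterexamples for Theorems 1(a) and 5 also apply when unpenalized unary potentials are allowed. Their columns have mean zero, so centered and uncentered moments agree. An edgeless model is a product law, and on such data no product law has higher likelihood than the uniform law. The parameters we construct with $F>0$ therefore beat every edgeless model. We do not claim the safety guarantees for this variant.

## 7 Conclusion

The exact screening rule for Ising models depends on the spins being observed without error. For fixed $\lambda$ and small positive noise, the best threshold is squared, its reach is limited to blocks of size of order $\log(1/\varepsilon)$, and exact screening is NP-hard. We have not determined the best 1-safe threshold between the regimes of Theorems 1(b) and 5. It also remains open whether some threshold is safe for blocks of all sizes at low noise when $\lambda\ge1/2$.

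# Supplement

## A Auxiliary Results

### A.1 Two Lemmas

The first lemma is a form of the Johnson bound [Johnson, 1962]. At $\tau=0$ it is Bessel's inequality.

**Lemma 1.** Suppose $\mathbb Eh^2\le1$, $\mathbb Eu_j^2\le1$, and $|\mathbb Eu_ju_l|\le\tau$ for $j\ne l$. Then $\sum_j(|\mathbb Ehu_j|-\sqrt\tau)_+^2\le1$.

*Proof.* Let $a_j=(|\mathbb Ehu_j|-\sqrt\tau)_+$, and let $\sigma_j$ be the sign of $\mathbb Ehu_j$. By Cauchy–Schwarz,
$$\|a\|_2^2+\sqrt\tau\|a\|_1=\mathbb E\Big[h\sum_j\sigma_ja_ju_j\Big]\le\sqrt{\|a\|_2^2+\tau\|a\|_1^2}\le\|a\|_2+\sqrt\tau\|a\|_1.$$
Hence $\|a\|_2\le1$. $\square$

Let $\mathrm{kl}(t)$ be the relative entropy of Bernoulli$(t)$ with respect to Bernoulli$(\varepsilon)$.

**Lemma 2.** For $t\in[0,1]$, we have $\mathrm{kl}(t)\ge tL-\log2$ and $\mathrm{kl}(t)\ge L(t-\varepsilon)^2/4$.

*Proof.* The first bound holds because binary entropy is at most $\log2$. For the second, note that $\varepsilon=e^{-L}\le1/L$. If $t\le2/L$, then $\mathrm{kl}''\ge L/2$ between $\varepsilon$ and $t$, and Taylor's theorem applies. If $t>2/L$, the first bound gives $\mathrm{kl}(t)\ge tL/2\ge L(t-\varepsilon)^2/2$. $\square$

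### A.2 Optimality Conditions

Let $\mathcal U$ be the uniform law on $\{-1,1\}^p$, and put $A(\theta)=\log\mathbb E_{\mathcal U}e^{H_\theta}$. Then
$$2^p\mathrm P_\theta^\varepsilon(y)=e^{-A(\theta)}\sum_xK(x\mid y)e^{H_\theta(x)}.$$

Given $\theta$, define a joint law $Q$ by choosing a sample uniformly and then drawing $X$ from the posterior $Q(x\mid Y)\propto K(x\mid Y)e^{H_\theta(x)}$. Put
$$D=\mathbb E\,\mathrm{KL}\big(Q(\cdot\mid Y)\,\|\,K(\cdot\mid Y)\big),\qquad q_i=Q(X_i\ne Y_i).$$
If $\theta\neq0$, then $H_\theta$ is nonconstant, so $D>0$. Since $K(\cdot\mid y)$ is a product law, superadditivity and convexity of relative entropy give
$$D\ge\sum_i\mathrm{kl}(q_i).\tag{3}$$

The Gibbs variational principle, in the form used for EM [Neal and Hinton, 1998], gives
$$F(\theta')\ge\mathbb E_QH_{\theta'}(X)-D-A(\theta')-\lambda|\theta'|,\quad\text{with equality at }\theta'=\theta.\tag{4}$$
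It also gives $A(\theta)\ge\mathbb E_\mu H_\theta-\mathrm{KL}(\mu\|\mathcal U)$ for every law $\mu$. Consequently, if all pairwise moments of $\mu$ are within $\lambda$ of those of $X$ under $Q$, then
$$F(\theta)\le\mathrm{KL}(\mu\|\mathcal U)-D.\tag{5}$$

If $\theta$ is blockwise, then $F(\theta)$ is the sum of the objectives of its blocks, and the posterior factorizes. So each block of a blockwise solution is a solution for its own columns, and has nonnegative objective.

**Lemma 3.** A solution $\theta$ vanishes between different components of the graph with edge set $\{ij:|\mathbb E_QX_iX_j|>\lambda\}$.

*Proof.* This is the noiseless rule applied to $Q$. We use the symmetry argument of Vu [2018]. By (4), $\theta$ maximizes $\mathbb E_QH_{\theta'}-\lambda|\theta'|-A(\theta')$ over $\theta'$.

Suppose $\theta$ has a nonzero entry between a component and its complement. Negating all entries across this cut preserves $A$. By strict convexity, deleting them strictly lowers $A$. The deletion does not lower $\mathbb E_QH_\theta-\lambda|\theta|$, because the moments across the cut have absolute value at most $\lambda$. This is a contradiction. $\square$

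### A.3 Proof of Theorem 2

*Part (a).* Suppose $\mathcal E(J)>L+2$, and let the sign vector $h$ attain the maximum. Fix $i\in J$. Replacing $h$ by $-h$ if necessary, assume $\mathbb EhY_i\ge0$.

Put $a_j=(\rho|\mathbb EhY_j|-\lambda)_+$. Consider the star on $J$ with weights $\theta_{ij}=a_j\operatorname{sign}(\mathbb EhY_j)$ for $j\neq i$. On these columns,
$$2^{|J|}\mathrm P^\varepsilon_\theta(y)=\sum_{x_i}K(x_i\mid y_i)\prod_{j\ne i}\frac{\sum_{x_j}K(x_j\mid y_j)e^{\theta_{ij}x_ix_j}}{\cosh\theta_{ij}}.$$
For each sample, keep only the term $x_i=h$. By Jensen's inequality and $\cosh a\le e^{a^2/2}$, the $j$th factor is at least $\exp(\rho\theta_{ij}hy_j-a_j^2/2)$. Also,
$$\mathbb E\log K(h\mid Y_i)\ge\tfrac12\log(\varepsilon(1-\varepsilon))\ge-\tfrac12(L+\log2).$$
After subtracting the penalty, the star has objective at least
$$\tfrac12\sum_{j\ne i}a_j^2-\tfrac12(L+\log2)\ \ge\ \tfrac12\big(\mathcal E(J)-1-L-\log2\big)>0.$$
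If all nodes of $J$ were fully disconnected in a solution, inserting this star would increase $F$. $\square$

*Part (b).* For a parameter $\theta$ with posterior $Q$, define
$$\mathcal E_Q=\max_i\sum_j\big(\rho|\mathbb E_QX_iY_j|-\lambda\big)_+^2.$$
Taking $h=\mathbb E_Q[X_i\mid Y]$ shows that $\mathcal E_Q\le\mathcal E$. Part (b) therefore follows from the next lemma.

**Lemma 4.** If $\theta\ne0$, $0<\gamma\le\lambda-\delta$ and $L>72(1+2\mathcal E_Q/\lambda^2)/\gamma$, then $F(\theta)<0$.

*Proof.* We construct a law $\mu$ that makes the right side of (5) negative. All expectations in this proof include the posterior draw.

*Step 1: few spins are flipped often.* Let $\eta=\gamma/12$. Then $\eta L>6$ and $\varepsilon<\eta$. Put $B=\{i:q_i>\eta\}$, and let $G$ be its complement. By (3) and Lemma 2, $D\ge|B|\eta L/2$, so
$$|B|\le\frac{24D}{\gamma L}.\tag{6}$$

For $j\in G$, define
$$t_j=Q(X_j\ne Y_j\mid Y,X_B),\qquad f_j=\mathbb E[X_j\mid Y,X_B]-\rho Y_j=-2(t_j-\varepsilon)Y_j,\qquad r_j=\mathbb Ef_j^2.$$
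The chain rule and superadditivity give $D\ge\sum_{j\in G}\mathbb E\,\mathrm{kl}(t_j)$. By Lemma 2,
$$\sum_{j\in G}r_j\le\frac{16D}{L}.\tag{7}$$
Moreover, $\mathbb E|f_j|\le2(q_j+\varepsilon)\le4\eta$. Since $|f_j|\le2$, this gives $r_j\le8\eta\le2\lambda/3$.

*Step 2: the comparison law.* For $j\in G$, let $b_j=\rho\max_{i\in B}|\mathbb EX_iY_j|$, with $b_j=0$ if $B$ is empty. Let $s_j$ be the smallest number in $[0,1]$ such that
$$(1-s_j)b_j\le\lambda-r_j/4.\tag{8}$$
If $s_j>0$, then $b_j\ge5\lambda/6$ and $s_j=(b_j-\lambda+r_j/4)/b_j$. In all cases, therefore,
$$s_j^2\le\frac{3(b_j-\lambda)_+^2}{\lambda^2}+\frac{r_j}{8\lambda}.\tag{9}$$

Let $m_j$ be $f_j+s_j\rho Y_j$ clipped to $[-1,1]$. Since $f_jY_j\le1-\rho$, the product $(f_j+s_j\rho Y_j)Y_j$ lies in $[f_jY_j,1]$. Clipping thus changes the value by at most $(|f_j|-1)_+\le f_j^2/4$. Clipping is also a contraction that fixes $s_j\rho Y_j$. Hence
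$$|m_j-f_j-s_j\rho Y_j|\le f_j^2/4,\qquad|m_j-s_j\rho Y_j|\le|f_j|.\tag{10}$$

Set $Z_B=X_B$. Given $(Y,X_B)$, let the $Z_j$ for $j\in G$ be independent signs with means $m_j$. Let $\mu$ be the law of $Z$.

*Step 3: the moments agree within $\lambda$.* Moments within $B$ agree exactly. For $i\in B$ and $j\in G$, (8) and (10) give
$$|\mathbb EZ_iZ_j-\mathbb EX_iX_j|=|\mathbb EX_i(m_j-f_j-\rho Y_j)|\le(1-s_j)b_j+r_j/4\le\lambda.$$
For distinct $j,l\in G$, we have $\mathbb EZ_jZ_l=\mathbb Em_jm_l$. By (10), this is within $\mathbb E|f_j|+\mathbb E|f_l|\le8\eta$ of $s_js_l\rho^2S_{jl}$. Meanwhile $\mathbb EX_jX_l$ is within $2(q_j+q_l)\le4\eta$ of $S_{jl}$. The two moments differ by at most $\delta+12\eta\le\lambda$.

*Step 4: the entropy.* A sign with mean $m$ has entropy at least $\log2-m^2$. The entropy of $Z$ is at least the conditional entropy of $Z_G$ given $(Y,X_B)$. Therefore
$$\mathrm{KL}(\mu\|\mathcal U)\le|B|\log2+\sum_{j\in G}\mathbb Em_j^2.$$
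By (9) and (10),
$$\mathbb Em_j^2\le2s_j^2+2r_j\le\frac{6(b_j-\lambda)_+^2}{\lambda^2}+\frac{3r_j}{\lambda}.$$
Also $\sum_j(b_j-\lambda)_+^2\le|B|\mathcal E_Q$. Using (6), (7) and $\gamma\le\lambda$, we obtain
$$\mathrm{KL}(\mu\|\mathcal U)\le|B|\Big(1+\frac{6\mathcal E_Q}{\lambda^2}\Big)+\frac{48D}{\lambda L}\le\frac{72(1+2\mathcal E_Q/\lambda^2)}{\gamma L}\,D<D.$$
Now (5) gives $F(\theta)<0$. $\square$

### A.4 Proofs of Theorem 1 and Corollary 1

*Theorem 1(a).* Choose a rational $c$ with $\lambda/\rho<c\le\min\{1,\sqrt\tau\}$, and take the dataset of Section 5. It has $\delta\le\tau$. Once $p$ exceeds (2), zero is not a solution.

*Theorem 1(b).* Suppose $\delta\le\lambda^2/\rho^2$. Lemma 1 gives $\mathcal E\le1$. The hypothesis implies $\varepsilon\le1/L\le(1-\lambda)/8$, so
$$\rho^2\ge1-4\varepsilon\ge\frac{1+\lambda}2\ge\frac{2\lambda}{1+\lambda}.$$
Hence $\delta\le\lambda-\gamma$ for $\gamma=\lambda(1-\lambda)/2$. Finally, $72(1+2/\lambda^2)/\gamma<432/(\lambda^3(1-\lambda))\le L$, so Theorem 2(b) applies.

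*Corollary 1.* For the lower bound, apply the construction in (a) with $\tau=t$ to each $\lambda<\rho\sqrt t$. For the upper bound, apply (b) with $\lambda=\rho\sqrt t$. Its hypothesis holds for small $\varepsilon$. $\square$

### A.5 Proof of Theorem 3

*Proof.* Put $\Delta=\lambda-\sqrt\tau$. Let $\theta$ be a solution, and let $T$ be a component of the graph in Lemma 3. It suffices to show that $T$ lies in one block of the given partition.

Call $i\in T$ *bad* if $q_i>\Delta/4$, and *good* otherwise. If an edge $jl$ joins two good nodes, then $|S_{jl}|>\lambda-\Delta\ge\tau$, so $j$ and $l$ share a block. We are therefore done unless the set $B$ of bad nodes is nonempty. Suppose it is nonempty.

Starting from any node of $T$, follow a path until it first reaches a bad node. This shows that each block meeting $T$ contains either a bad node or a good neighbor of one. A good neighbor $j$ of a bad node $i$ satisfies
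$$|\mathbb E_QX_iY_j|>\lambda-\Delta/2=\sqrt\tau+\Delta/2.$$
Apply Lemma 1 with $h=\mathbb E_Q[X_i\mid Y]$, choosing one such neighbor from each block that has one. The good neighbors of $i$ then occupy at most $4/\Delta^2$ blocks. Hence $|T|\le5k|B|/\Delta^2$.

By Lemma 3, the restriction of $\theta$ to $T$ is a solution for those columns and has nonnegative objective. Let $D_T$ be its divergence as defined in A.2. Applying (5) with $\mu$ the law of $X_T$ gives $D_T\le|T|\log2$. On the other hand, (3) and Lemma 2 give $D_T\ge|B|(\Delta L/4-\log2)$. Thus
$$\Delta L/4\le(1+5k/\Delta^2)\log2<6k/\Delta^2,$$
contrary to the hypothesis on $k$. $\square$

### A.6 Proof of Theorem 4

*Proof.* Lowering $\tau$ if necessary, assume that it is rational and less than $\lambda$. Fix a rational $\beta\in(0,\lambda/2]$. Choose a rational $\pi\in(0,1)$ such that $c=\pi+(1-\pi)\beta$ exceeds $\lambda$, with $\zeta=c-\lambda$ so small that
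$$c-\beta(1-c)<\lambda,\qquad1-c+\tau-\zeta/\beta>\lambda.\tag{11}$$
The second inequality is attainable because $\tau>2\lambda-1$.

*The data.* Let $g$ be a uniform sign. Independently, let $\alpha=1$ with probability $\pi$, and $\alpha=\beta$ otherwise. Put $U=\alpha g$. Given $(g,\alpha)$, the columns are independent, and $Y_1,\dots,Y_N$ have mean $U$.

The column $Y_0$ equals $g$ when $\alpha=\beta$, and has mean $\kappa g$ when $\alpha=1$, where $\kappa=(\tau-(1-\pi)\beta)/\pi$. We have $|\kappa|\le1$, since $0\le\tau<c$ and $\pi>\beta$. Direct calculation gives, for distinct $j,l\ge1$,
$$S_{0j}=\tau,\qquad\mathbb EY_0g=1-c+\tau,\qquad S_{jl}=c-\beta(1-c).$$

Take $N=\lfloor4(L+2)/\zeta^2\rfloor+1$. For small $\varepsilon$, we have $\rho c-\lambda\ge\zeta/2$. Taking $h=g$ in Theorem 2(a) then shows that zero is not a solution for $Y_1,\dots,Y_N$.

*Some posterior spin is close to $g$.* Suppose a solution of the full problem disconnects node $0$. Its restriction $\theta$ to the other columns is a solution for them. So $\theta\ne0$ and $F(\theta)\ge0$. Let $Q$ be its posterior.

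Suppose $|\mathbb E_QX_iU|\le\lambda$ for all $i\geq1$. Then
$$(\rho|\mathbb E_QX_iY_j|-\lambda)_+\le|\mathbb E_QX_i(Y_j-U)|.$$
The functions $Y_j-U$ are orthogonal and have norm at most one, so $\mathcal E_Q\le1$. By the first inequality in (11), Lemma 4 gives $F(\theta)<0$ for small $\varepsilon$, a contradiction.

Hence $\mathbb E_Q\sigma X_iU>\lambda$ for some $i\ge1$ and some sign $\sigma$. It follows that
$$\beta\,\mathbb E_Q|\sigma X_i-g|\le\mathbb E_Q\,\alpha(1-\sigma X_ig)<\zeta.$$
Therefore $\mathbb E_Q\sigma X_iY_0\ge1-c+\tau-\zeta/\beta$.

*The contradiction.* At the full solution, the derivative of the likelihood term in $\theta_{0i}$ is the posterior mean of $X_0X_i$ minus its model mean. Since node $0$ is disconnected, this equals $\rho\,\mathbb E_QX_iY_0$. By (11), its absolute value exceeds $\lambda$ for small $\varepsilon$. This contradicts optimality at $\theta_{0i}=0$. $\square$

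### A.7 Proof of Theorem 5

We use the known fact that a Hadamard matrix of order $4^d$ is the sign pattern of a matrix of rank $3^d$; see Forster [2002] for background on sign rank. We realize this factorization as the ground states of an Ising model.

*Proof.* Let $W$ have rows $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$. Then $W^\top W=4I$. As $u$ ranges over $\{-1,1\}^3$, the vector $Wu$ ranges over the permutations of $\pm(3,-1,-1,-1)$. For uniform $u$, the coordinates of $\operatorname{sign}(Wu)$ are therefore centered and uncorrelated.

Let $d$ be the least integer with $(4/3)^d\ge24L$. Put $N=4^d$, $m=3^d$ and $W_d=W^{\otimes d}$. For every $h\in\{-1,1\}^m$, the entries of $W_dh$ are odd integers, and
$$\|W_dh\|_1\le\sqrt N\,\|W_dh\|_2=N\sqrt m\le7^d.$$
Call $h$ a *product* if $h=u_1\otimes\dots\otimes u_d$ for sign vectors $u_t$. For a product, $\|W_dh\|_1=6^d$.

*Enforcing products.* Index $h$ by $\{1,2,3\}^d$, and let $o=(1,\dots,1)$. Consider an index $a$ with at least two coordinates different from 1. Let $a'$ be obtained by resetting the first such coordinate to 1, and let $a''$ be obtained by resetting all the other coordinates to 1. By induction on the number of such coordinates, $h$ is a product exactly when $h_ah_{a'}h_{a''}h_o=1$ for all these $a$.

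Introduce a spin $z_a$ for each such $a$, and set
$$R(h,z)=\tfrac14\sum_a(h_a+h_{a'}+h_{a''}-h_o-2z_a)^2.$$
This is a nonnegative integer. It vanishes for some $z$ exactly when $h$ is a product.

*The model.* On spins $(v,h,z)$ with $v\in\{-1,1\}^N$, take the energy
$$v^\top W_dh-7^dR(h,z).$$
Up to a constant, this is $H_\theta$ for some $\theta$. Each summand of $R$, including the factor $1/4$, has pairwise coefficients of total absolute value 7. Hence $|\theta|\le Nm+7m\cdot7^d\le8\cdot21^d$.

For $|t|\ge1$, we have $2\cosh t\le e^{|t|}(1+e^{-2})$. Summing over $v$ first, the partition function of this energy is at most
$$(1+e^{-2})^N\sum_{h,z}e^{\|W_dh\|_1-7^dR(h,z)}\le(1+e^{-2})^N\,4^m\,e^{6^d}.$$
So every configuration with $R(h,z)=0$ and $v=\operatorname{sign}(W_dh)$ has probability at least $4^{-m}(1+e^{-2})^{-N}$.

*The data.* In the $v$ positions, use $\operatorname{sign}(W_dh)$ with $h=u_1\otimes\dots\otimes u_d$ for independent uniform $u_t$. In the remaining positions, of which there are at most $2m$, use independent uniform signs. All columns are centered and uncorrelated, so $\delta=0$.

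Each sample $y$ agrees in the $v$ positions with one of the configurations just described. Using $\varepsilon\le1/4$,
$$\log\big(2^p\mathrm P^\varepsilon_\theta(y)\big)\ge N\log\frac{2(1-\varepsilon)}{1+e^{-2}}-2m(L+\log2)\ge\frac N4-3mL\ge\frac N8.$$
By minimality of $d$, we have $(21/4)^d\le(4/3)^{6d}<(32L)^6$. Therefore
$$F(\theta)\ge\frac N8\Big(1-64\lambda(21/4)^d\Big)>0.\qquad\square$$

### A.8 Proof of Theorem 6

We use the following result [Feige et al., 1996, Arora and Safra, 1998]. For every constant $R>1$, given a graph $\Gamma$ on $\nu$ vertices and an integer $1\le a\le\nu$, it is NP-hard to distinguish $\alpha(\Gamma)\ge Ra$ from $\alpha(\Gamma)\le a$. Here $\alpha(\Gamma)$ is the independence number.

*Proof.* Put $\gamma=\lambda(1-\lambda)/2$ and $c=\lambda/\rho$. Since $\lambda^2<\lambda-\gamma$, we can choose a rational $\pi\in(0,\lambda/2)$ and then $\varepsilon_0$ so that, for all $\varepsilon\le\varepsilon_0$,
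$$c+2\pi<1,\qquad\frac{(c+\pi)^2}{1-\pi}+\pi<\lambda-\gamma,\qquad L>\frac{72(1+24/\lambda^2)}{\gamma}.\tag{12}$$
Fix such an $\varepsilon$, and choose $R$ with $\sqrt R-2>\sqrt{L+2}$.

*Encoding the graph.* Let $M=\nu^2$. A random state $\omega$ equals $*$ with probability $1-\pi$, and equals each ordered pair of vertices with probability $\pi/M$.

For each edge $\{u,u'\}$ with $u<u'$, set $\phi_u(u,u')=1$ and $\phi_{u'}(u,u')=-1$. All other values of the functions $\phi_u$ on pairs are zero. Define $\phi_u(*)$ by
$$(1-\pi)\phi_u(*)=c+\frac{\pi(1-\deg u)}{M}.$$
The right side lies in $[c-\pi,c+\pi]$, so $0<\phi_u(*)<1$. Moreover, $\mathbb E|\phi_u|=c+\pi/M$, and each state in the support of $\phi_u$ contributes at least $\pi/M$ to this expectation.

Let $h$ be a sign-valued function of the state. If $h\phi_u$ has constant sign on its support, then $|\mathbb Eh\phi_u|=c+\pi/M$. Otherwise $|\mathbb Eh\phi_u|<c$.

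The vertices of the first kind form an independent set, because the endpoints of an edge $e$ require opposite values of $h(e)h(*)$. Conversely, for any independent set, some $h$ makes all of its vertices of the first kind. By convexity,
$$\max_{|h|\le1}\sum_u\big(\rho|\mathbb Eh\phi_u|-\lambda\big)_+^2=\alpha(\Gamma)\,\frac{\rho^2\pi^2}{M^2}.\tag{13}$$

*The data.* Let $N=\lceil M^2/(\rho^2\pi^2a)\rceil$, so that $1\le Na\rho^2\pi^2/M^2\le2$. Create $N$ columns for each vertex, numbered $j=1,\dots,p=N\nu$, and let $u(j)$ be the vertex of column $j$. Choose a prime $\ell\ge2p$ of size $O(p)$, larger than a constant specified below.

The samples are indexed by $(\omega,s,t)$ with $s,t\in\{0,\dots,\ell-1\}$, each state being repeated in proportion to its probability. Set $Y_j=1$ exactly when
$$(s+tj)\bmod\ell\ <\ \big\lfloor\ell\,(1+\phi_{u(j)}(\omega))/2\big\rfloor.$$
This dataset can be written down in polynomial time.

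Given $\omega$, the columns are pairwise independent. Their conditional means $\tilde\phi_j$ are within $2/\ell$ of $\phi_{u(j)}$. By (12), once $\ell$ exceeds a constant,
$$\delta\le\frac{(c+\pi)^2}{1-\pi}+\pi+\frac4\ell\le\lambda-\gamma=\frac{\lambda+\lambda^2}2.$$

*The gap.* The functions $Y_j-\tilde\phi_j$ are orthogonal and have norm at most one. For every $h\in[-1,1]^n$, the vectors $(\mathbb EhY_j)_j$ and $(\mathbb Eh\phi_{u(j)})_j$ are therefore at Euclidean distance at most $1+2\sqrt p/\ell\le2$. The second vector depends only on $\mathbb E[h\mid\omega]$. The map $w\mapsto\|(\rho|w|-\lambda)_+\|_2$ is 1-Lipschitz, so (13) gives
$$\Big|\sqrt{\mathcal E}-\frac{\rho\pi}M\sqrt{N\alpha(\Gamma)}\Big|\le2.$$

If $\alpha(\Gamma)\ge Ra$, then $\mathcal E>L+2$, and zero is not a solution by Theorem 2(a). If $\alpha(\Gamma)\le a$, then $\mathcal E\le(\sqrt2+2)^2<12$, and zero is the only solution by (12) and Theorem 2(b). $\square$
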